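# On the Cost of Bounded Rationality in Randomly Perturbed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** At an $\epsilon$-Boundedly Rational User Equilibrium ($\epsilon$-BRUE), drivers accept any path within $\epsilon$ of the fastest. Their average excess time over the User Equilibrium is known to be at most $\epsilon$ times a constant of the network. We study this excess when the network is first perturbed at random and the worst BRUE is then selected. Suppose the travel time of each trip on each edge receives an independent nonnegative offset of density at most $1/\sigma$, and the demand is scaled by an independent factor of density at most $1/\eta$. For all continuous nondecreasing latencies, the expected excess time is then
$$O\Big(\epsilon+\epsilon\, m\sqrt{\tfrac{kT}{\eta(\sigma+\epsilon)}}\Big),$$
where $m$ and $k$ count edges and trips, and $T$ bounds the average equilibrium travel time up to twice the demand. The exponent $1/2$ of $\sigma+\epsilon$ is optimal, already on affine networks of logarithmic size. Noise shared by all drivers is not enough: on some networks, after any sufficiently small perturbation of the latencies and demands, the constant is exponential at 99% of the demand levels in a fixed interval. We draw consequences for public and private signals.

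## 1. Introduction

The User Equilibrium (UE) of Wardrop (1952) is the standard prediction of how traffic spreads over a congested network. It solves a convex program (Beckmann et al., 1956), and it underlies the design of traffic information by Bayesian persuasion (Kamenica and Gentzkow, 2011; Das et al., 2017). Real drivers, however, do not change route for a small gain. The Boundedly Rational User Equilibrium (BRUE) of Mahmassani and Chang (1987) and Di et al. (2013) lets them use any path within $\epsilon$ of the fastest. A planner who works with UE needs to know how much more costly than predicted an $\epsilon$-BRUE can be.

Massicot and Langbort (2024) measure this gap by the *average excess time*. They prove that on each network it is at most $\mathcal M\epsilon$, and that as $\epsilon$ vanishes the constant may be taken to depend on the graph alone. On this basis they suggest designing public signals as if drivers were exact minimizers. Their general constants come from a compactness argument, and they exhibit graphs on which these grow at least linearly with the size. Whether $\mathcal M$ is moderate on the networks a planner is likely to meet is left open.

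Worst-case results in neighboring models are discouraging. With a multiplicative tolerance and a single trip, Kleer and Schäfer (2017) bound the first-order effect linearly in the number of vertices. With two trips, bounded deviations of the latencies can be amplified exponentially (Kleer and Schäfer, 2016, adapting Lin et al., 2011). Bounds that ignore the topology were given by Christodoulou et al. (2011) and Takalloo and Kwon (2019), and made tight by Cheng and Jiang (2026): for polynomial latencies, the worst relative change in social cost is of order $\sqrt\epsilon$. Li et al. (2026) meet the same square root when they certify a social cost from a convergence gap.

These lower bounds are proved for exactly specified data, whereas roads are subject to random events. It is natural to ask which behavior survives noise: a linear law with a moderate constant, or the square root. This is a question of smoothed analysis (Spielman and Teng, 2004). That framework has been applied to the stability of discrete optima (Beier and Vöcking, 2006; Friedlander, 2026) and to the computation of equilibria in atomic congestion games (Giannakopoulos, 2023), but not, to our knowledge, to the cost of bounded rationality.

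We find that the answer depends on whether all drivers see the same noise.

First, suppose the travel time of each trip on each edge has its own independent offset, spread over a scale $\sigma$, and the demand level is random. Then $\mathcal M$ is polynomial with high probability, on every graph and for all continuous nondecreasing latencies (Theorem 3). Up to a factor polynomial in the size of the network, the travel times and the density of the demand level, the expected excess time is at most $\epsilon+\epsilon/\sqrt{\sigma+\epsilon}$. For polynomial latencies with nonnegative coefficients, the demand need not be random (Proposition 5).

Second, the exponent $1/2$ in this law cannot be lowered, and noise common to all drivers does not count toward $\sigma$. We build affine networks with bounded data on which $\mathcal M$ is exponential at 99% of the demand levels in a fixed interval. This remains true however each coefficient and each demand is changed within a small fixed percentage (Theorem 8).

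UE is thus a sound proxy for signal design when populations differ slightly and independently, for public signals as well as for finite private ones. When they do not differ, every public signal chosen independently of the demand level may suffer an exponentially amplified excess time.

Section 2 sets up the model. Section 3 presents the upper and lower bounds, and Section 4 applies them to information provision. The main ideas are explained next to the statements, and the proofs are in the appendix.

## 2. Formal model

### 2.1 Networks and equilibria

We follow the notation of Massicot and Langbort (2024). A *network* $(\mathcal G,c,d)$ consists of a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $m$ edges, continuous nondecreasing latencies $c_e\colon\mathbb R_+\to\mathbb R_+$, and positive demands $d_t$ for a set $\mathcal T$ of $k$ trips. Each trip $t$ has an origin, a destination, and a nonempty set $\mathcal P_t$ of all simple paths between them. Path flows that meet the demand form the polytope $\mathcal F_d$. We write $f_{te}$ for the flow of trip $t$ on edge $e$, and $f_e=\sum_tf_{te}$.

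Populations may differ slightly in how long they take to cross an edge, because of their vehicles or their familiarity with the road. We model this by *offsets* $\theta\in\mathbb R^{\mathcal T\times\mathcal E}$. The travel time of $P\in\mathcal P_t$ and the social cost are
$$c_P(f)=\sum_{e\in P}\big(c_e(f_e)+\theta_{te}\big),\qquad \Psi(f)=\sum_Pf_Pc_P(f).$$
The usual model is $\theta=0$. We let $\lambda_t(f)=\min_{P\in\mathcal P_t}c_P(f)$.

**Definition 1.** A flow $f\in\mathcal F_d$ is an *$\epsilon$-BRUE* if $c_P(f)\le\lambda_t(f)+\epsilon$ whenever $P\in\mathcal P_t$ and $f_P>0$. A *UE* is a $0$-BRUE.

The UE are the minimizers over $\mathcal F_d$ of $\Phi(f)+\langle\theta,f\rangle$, where
$$\Phi(f)=\sum_e\int_0^{f_e}c_e(x)\,\mathrm dx,\qquad\langle\theta,f\rangle=\sum_{t,e}\theta_{te}f_{te}.$$
All UE give the same travel times. Let $\Psi_\epsilon$ be the largest social cost of an $\epsilon$-BRUE. The worst *average excess time* and its best linear bound are
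$$\psi_\epsilon=\frac{\Psi_\epsilon-\Psi_0}{\|d\|_1},\qquad\mathcal M=\sup_{\epsilon>0}\frac{\psi_\epsilon}{\epsilon}.$$
For $\theta=0$, $\mathcal M$ is the constant $\mathcal M_{(\mathcal G,c,d)}$ of Massicot and Langbort (2024).

### 2.2 Random perturbations

**Definition 2.** A *$(\sigma,\eta)$-smoothed network* is a network $(\mathcal G,c,sd)$ with offsets $\theta$, where $(\mathcal G,c,d)$ is arbitrary and $s$ and the $\theta_{te}$ are independent random variables such that:

1. each $\theta_{te}$ lies in a compact interval $J_{te}\subset\mathbb R_+$ and has density at most $1/\sigma$;
2. $s$ lies in $[1,3/2]$ and has density at most $1/\eta$.

We denote by $T>0$ any bound on the average UE travel time over all $\theta\in\prod J_{te}$ and $s\in[1,2]$.

Multiplying the demand by $s$ is equivalent to replacing each $c_e(x)$ with $c_e(sx)$. One may therefore keep the demand static and read $s$ as a network-wide loss of capacity. The quantities $\psi_\epsilon$ and $\mathcal M$ are those of the realized network, so the worst BRUE is selected *after* the noise is drawn.

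## 3. Welfare effect of bounded rationality under noise

### 3.1 Slightly different populations give a polynomial constant

**Theorem 3.** *Consider a $(\sigma,\eta)$-smoothed network.*

*(i) For every $\epsilon>0$,*
$$\mathbb E[\psi_\epsilon]\le4\epsilon+5\epsilon\sqrt{\frac T\eta}\,\min\left\{\frac1{\sqrt\epsilon},\ m\sqrt{\frac k\sigma}\right\}.\tag{1}$$

*(ii) For every $\zeta\in(0,1)$, with probability at least $1-\zeta$,*
$$\mathcal M\le4+\frac{24\,m}{\zeta}\sqrt{\frac{kT}{\eta\sigma}}.$$

No assumption is made on the slopes of the latencies, and the number of paths plays no role. Part (ii) covers all $\epsilon$ at once.

The proof starts from a symmetry. An $\epsilon$-BRUE is an exact UE for offsets that an adversary has shifted by at most $\epsilon$; see Di et al. (2013), Kleer and Schäfer (2017) and Takalloo and Kwon (2019) for representations of this kind. Let $\Lambda=\sum_td_t\lambda_t$ at UE. Both $\Lambda$ and $f_{te}$ are first derivatives of the minimum of the potential, so where this minimum is smooth,
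$$\frac{\partial\Lambda}{\partial\theta_{te}}=\frac{\partial f_{te}}{\partial s}.\tag{2}$$
Bounded rationality is thus costly when route choices react sharply to the demand.

**Example 4.** Take the Wheatstone network whose outer paths have latencies $(x,1/2)$ and $(1/2,x)$, joined by a bridge of latency $0$. For a demand $s\in(1/2,1)$, the middle path carries $1-s$ and every driver takes time $1$. If drivers discount the bridge by a small $\epsilon$, the shortest travel time becomes $1+\epsilon$. Both sides of (2) equal $-1$ for the bridge.

The difficulty is that $f_{te}$ need not be monotone in $s$, so averaging over $s$ alone does not control (2). We average over the plane $(\theta_{te},s)$ instead. The map $(\theta_{te},s)\mapsto(-f_{te},\Lambda)$ is monotone, so it covers almost no point twice. Its Jacobian is at least the square of (2), and its image lies in a bounded rectangle. This bounds (2) in mean square. Estimating the derivative of a monotone map by an area is an idea found in Alberti and Ambrosio (1999). Convexity then reduces the adversary's shift to one coordinate at a time, in the spirit of the isolation arguments of Beier and Vöcking (2006).

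### 3.2 Fixed demand and disparities among drivers

The random demand level only serves to tame steep latencies. It can be dropped for the latencies most used in practice.

**Proposition 5.** *Let the latencies be polynomials with nonnegative coefficients and degree at most $p$, where $p\ge1$. Let $s=1$, let $\theta$ be as in Definition 2, and let $T$ bound the average UE travel time over all such $\theta$. Then*
$$\mathbb E[\mathcal M]\le1+p+6m\sqrt{\frac{kpT}{\sigma}}.$$

Massicot and Langbort (2024) point out that a small average may hide a large loss for some drivers. Our bound also protects any group whose own demand fluctuates.

**Corollary 6.** *In Definition 2, let $s$ scale only a set $\mathcal S$ of trips, which holds a share $\chi$ of $\|d\|_1$. Let $T$ bound the average UE travel time of these trips. The largest increase $\psi^{\mathcal S}_\epsilon$ of their average travel time under an $\epsilon$-BRUE satisfies*
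$$\mathbb E[\psi_\epsilon^{\mathcal S}]\le\frac{4\epsilon}\chi+5\epsilon m\sqrt{\frac{kT}{\chi\eta\sigma}}.$$

### 3.3 Common noise does not suffice

One might expect that perturbing every latency and every demand would have the same effect as the offsets. This is not the case.

**Definition 7.** Let $(\mathcal G,c,d)$ have affine latencies of slope $0$ or $1$. A network $(\mathcal G,\tilde c,\tilde d)$ is a *$\delta$-perturbation* of it if:

1. $|\tilde d_t-d_t|\le\delta$ for all trips, and $|\tilde c_e(0)-c_e(0)|\le\delta$ for all edges;
2. $\tilde c_e-c_e$ is $\delta$-Lipschitz on edges of slope $1$, and $(\delta/m)$-Lipschitz on edges of slope $0$.

**Theorem 8.** *For every $\beta\in(0,1/2)$ there are constants $C\ge1$ and $\delta,\eta\in(0,1/2]$ with the following property. For all large $n$, there is an acyclic network $\mathcal N_n$ with at most $Cn$ vertices, edges and trips, affine latencies of slope $0$ or $1$, and free-flow times and demands in $[1,C]$.*

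*Take any $\delta$-perturbation of $\mathcal N_n$ and any offsets in $[0,\delta4^{-n}]$, possibly zero, and scale the demand by $s$ uniform on $[1,1+\eta]$. Then:*

*(i) $\mathbb E[\psi_\epsilon]\ge4^{\beta n}\epsilon$ for all $\epsilon\le\delta4^{-n}$;*

*(ii) $\mathcal M\ge4^{\beta n}$ with probability at least $0.99$.*

*Moreover, all travel times are at most $C$ for $s\le2$.*

Multiplying each coefficient and each demand by its own factor in $[1-\delta/C,1+\delta/C]$ gives a $\delta$-perturbation. The theorem therefore covers all common noise of this constant relative size that is independent of $s$. It also shows that (1) has the right exponent.

**Corollary 9.** *Fix $\beta\in(0,1/2)$. For all small $\epsilon,\sigma>0$ there is an affine $(\sigma,\eta)$-smoothed network of size $O(\log\frac1{\sigma+\epsilon})$, with $\eta$ and $T$ depending only on $\beta$, on which*
$$\mathbb E[\psi_\epsilon]=\Omega\big(\epsilon\,(\sigma+\epsilon)^{-\beta}\big).$$

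On these networks (1) gives $O\big(\epsilon(\sigma+\epsilon)^{-1/2}\log^{3/2}\frac1{\sigma+\epsilon}\big)$. Up to an arbitrarily small loss in the exponent, the worst expected excess time is thus $\sqrt\epsilon$ when $\epsilon\ge\sigma$, and $\epsilon/\sqrt\sigma$ when $\epsilon\le\sigma$.

The network $\mathcal N_n$ contains a chain of trips with two paths each. At equilibrium, the split of each trip is nearly the image of the previous split by a tent map of slope just below $2$. Such a map still expands after a perturbation, so the last split reacts exponentially fast to the demand. By (2), a slight indifference in that trip has an exponentially larger effect on the social cost.

Linear programs that fold an interval in this way are classical (Ben-Tal and Nemirovski, 2001; compare the sawtooth expansion of the parabola in Yarotsky, 2017). So is the encoding of linear programs in multicommodity flows (Itai, 1978). Here the chain needs time differences as small as $4^{-n}$, which must survive constant noise on every edge. We obtain them from auxiliary traffic that reroutes until it has cancelled the noise. This traffic cannot cancel offsets that it does not see, which accounts for the contrast with Theorem 3.

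## 4. Information provision under noise

### 4.1 Public signals

Let the latencies depend on a state $\omega$ in a finite set. A public signal induces a distribution $\tau$ of posterior beliefs $\mu$, and under belief $\mu$ drivers face the expected latencies $c^\mu$. We assume that $(\theta,s)$ is known to the drivers and independent of the state and the signal. The planner minimizes
$$\mathcal J_\epsilon(\tau)=\mathbb E\left[\frac{\Psi^\mu_\epsilon}{s\|d\|_1}\right],$$
the expected average travel time under the worst $\epsilon$-BRUE.

**Corollary 10.** *(i) Let $(\theta,s)$ be as in Definition 2, with $T$ valid for all beliefs. If $\tau_0$ minimizes $\mathcal J_0$, then for every $\epsilon$, the regret $\mathcal J_\epsilon(\tau_0)-\inf_\tau\mathcal J_\epsilon(\tau)$ is at most the right-hand side of (1).*

*(ii) Let $\theta=0$, let $s$ be as in Theorem 8, and let the network in each state be a $\delta$-perturbation of $\mathcal N_n$. Then every public signal satisfies $\mathcal J_\epsilon(\tau)\ge\mathcal J_0(\tau)+4^{\beta n}\epsilon$ for all $\epsilon\le\delta4^{-n}$.*

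In case (i), the planner obtains an explicit guarantee without knowing $\epsilon$ and without computing any BRUE.

### 4.2 Private signals

Massicot and Langbort (2024) propose extending their study to private signals. Split the drivers of each trip into finitely many groups. Each group receives its own message from a finite set, and the messages may be correlated in any way with each other and with $\omega$.

A *type* is a group together with a message it receives with positive probability. In an $\epsilon$-BRUE, each type uses paths whose conditional expected travel time is within $\epsilon$ of the best. The social cost is averaged over states and messages.

**Corollary 11.** *Fix such a scheme with $k$ types. Give each type an independent offset on each edge and scale the demand, as in Definition 2. Then both parts of Theorem 3 hold, with $T$ bounding the expected average travel time at exact equilibrium.*

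## 5. Conclusion

We asked whether the linear bound on the cost of bounded rationality has a moderate constant in randomly perturbed networks. It does when the trips have independent offsets, even of inverse polynomial size, and either the demand level is random or the latencies are polynomial. It may not when all drivers share the same noise. For a fixed travel time bound and demand uncertainty, the law $\epsilon/\sqrt{\sigma+\epsilon}$ describes the transition, up to a factor polynomial in the size of the network and an arbitrarily small loss in the exponent.

We have not shown that the dependence of (1) on $m$, $k$ and $\eta$ is optimal. It would also be useful to know how little heterogeneity is enough, for instance whether one random value of time per population can replace the offsets.

## References

Alberti, G. and Ambrosio, L. (1999). A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.*, 230.

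Beckmann, M., McGuire, C.B., and Winsten, C.B. (1956). *Studies in the Economics of Transportation*. Yale University Press.

Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 35(4).

Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26(2).

Cheng, Y. and Jiang, T. (2026). How much can approximate equilibria change the social cost of selfish routing? arXiv:2611.01234.

Christodoulou, G., Koutsoupias, E., and Spirakis, P.G. (2011). On the performance of approximate equilibria in congestion games. *Algorithmica*, 61(1).

Das, S., Kamenica, E., and Mirka, R. (2017). Reducing congestion through information design. *Allerton Conference*.

Di, X., Liu, H.X., Pang, J.S., and Ban, X. (2013). Boundedly rational user equilibria (BRUE): mathematical formulation and solution sets. *Transp. Res. B*, 57.

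Friedlander, M.P. (2026). Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584.

Giannakopoulos, Y. (2023). A smoothed FPTAS for equilibria in congestion games. arXiv:2306.10600.

Hardy, G.H. and Littlewood, J.E. (1930). A maximal theorem with function-theoretic applications. *Acta Math.*, 54.

Itai, A. (1978). Two-commodity flow. *J. ACM*, 25(4).

Kamenica, E. and Gentzkow, M. (2011). Bayesian persuasion. *Amer. Econ. Rev.*, 101(6).

Kleer, P. and Schäfer, G. (2016). The impact of worst-case deviations in non-atomic network routing games. arXiv:1605.01510.

Kleer, P. and Schäfer, G. (2017). Path deviations outperform approximate stability in heterogeneous congestion games. arXiv:1707.01278.

Li, Y., Chen, S., and Jin, Y. (2026). Certified benefit intervals for network changes under user equilibrium. arXiv:2611.36458.

Lin, H., Roughgarden, T., Tardos, É., and Walkover, A. (2011). Stronger bounds on Braess's paradox and the maximum latency of selfish routing. *SIAM J. Discrete Math.*, 25(4).

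Mahmassani, H.S. and Chang, G.L. (1987). On boundedly rational user equilibrium in transportation systems. *Transp. Sci.*, 21(2).

Massicot, O. and Langbort, C. (2024). On network congestion reduction using public signals under boundedly rational user equilibria. arXiv:2406.00295.

Riesz, F. (1932). Sur un théorème de maximum de MM. Hardy et Littlewood. *J. London Math. Soc.*, 7.

Spielman, D.A. and Teng, S.H. (2004). Smoothed analysis of algorithms. *J. ACM*, 51(3).

Takalloo, M. and Kwon, C. (2019). On the price of satisficing in network user equilibria. arXiv:1911.07914.

Wardrop, J.G. (1952). Some theoretical aspects of road traffic research. *Proc. Inst. Civil Eng.*, 1(3).

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94.

## Appendix A. Proofs

For any real offsets $\theta$ and any $s>0$, let
$$V(\theta,s)=\min_{f\in\mathcal F_{sd}}\ \Phi(f)+\langle\theta,f\rangle,\qquad\Lambda(\theta,s)=\sum_td_t\lambda_t(f),$$
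where $f$ in the second formula is any UE. The UE correspondence is locally bounded and has a closed graph, so $\Lambda$ is continuous. If $f$ is a UE at $(\theta,s)$ and $f'\in\mathcal F_{s'd}$, then
$$\sum_P(f'_P-f_P)c_P(f)\ge(s'-s)\Lambda(\theta,s).\tag{A.1}$$
The definition of $V$, the convexity of $\Phi$ and (A.1) give
$$V(\theta',s)\le V(\theta,s)+\langle\theta'-\theta,f\rangle,\qquad V(\theta,s')\ge V(\theta,s)+(s'-s)\Lambda(\theta,s).\tag{A.2}$$
Hence $V$ is locally Lipschitz, concave in $\theta$ and convex in $s$, with $\partial_sV=\Lambda$. Wherever $\partial V/\partial\theta_{te}$ exists, it equals $f_{te}$ at every UE.

### A.1 Upper bounds

We rescale flows so that $\|d\|_1=1$, which makes $\Lambda$ the average UE travel time. For $i=(t,e)$ we write $d_i=d_t$ and let $\mathbf e_i$ be the corresponding unit vector. We set
$$S=\sum_i\sqrt{d_i}\le m\sqrt k.$$
Except for Proposition 5, we use only that the travel time of $t$ on $e$ is $\partial\Phi/\partial f_{te}+\theta_{te}$, where $\Phi$ is convex, nondecreasing and continuously differentiable in $(f_{te})$. Travel times are then still the same at all UE, since the gradient of a differentiable convex function is constant on its set of minimizers over a convex set.

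We need two classical maximal inequalities.

* (Riesz, 1932.) Let $\phi$ be monotone on $\mathbb R$ with values in an interval of length $R$. Then $\sup_{r>0}|\phi(x+r)-\phi(x)|/r$ exceeds $y>0$ on a set of $x$ of measure at most $R/y$. The same holds with $\phi(x-r)$.
* (Hardy and Littlewood, 1930.) The function $x\mapsto\sup_{r>0}\frac1r\int_x^{x+r}|\phi|$ has $L^2$ norm at most $2\|\phi\|_2$.

**Lemma 12.** *Let $\theta\ge0$, $s\in[1,3/2]$ and $u\in(0,1/2]$. Let $f$ and $f^u$ be UE at $(\theta,s)$ and $(\theta,s+u)$, and set*
$$\Delta_u=\Lambda(\theta,s+u)-\Lambda(\theta,s),\qquad B(\rho)=V(\theta,s)+\langle\rho,f\rangle-V(\theta+\rho,s).$$
*For all positive weights $\alpha_i$ summing to $1$,*
$$\psi_\epsilon\le\Delta_u+\frac{2\epsilon}u,\tag{A.3}$$
$$\psi_\epsilon\le\epsilon+\Delta_u+\frac\epsilon u\sum_i|f^u_i-f_i|+\frac1u\sum_i\alpha_iB\Big(-\frac{\epsilon}{\alpha_i}\mathbf e_i\Big).\tag{A.4}$$

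*Proof.* Let $g$ be an $\epsilon$-BRUE. Let $\pi_t(v)$ be the shortest travel time of trip $t$ from its origin to $v$ under $g$. For $e=(a,b)$ with $g_{te}>0$, let $\rho_{te}$ be $\pi_t(b)-\pi_t(a)$ minus the travel time of $t$ on $e$. Set $\rho_{te}=0$ otherwise.

These numbers are nonpositive, and along a used path $P$ they sum to $\lambda_t(g)-c_P(g)\ge-\epsilon$. Thus $\rho_i\in[-\epsilon,0]$ and $\langle\rho,g\rangle\ge-s\epsilon$. With offsets $\theta+\rho$, every path of trip $t$ takes at least $\lambda_t(g)$, with equality on used paths. So $g$ is a UE at $(\theta+\rho,s)$ with unchanged shortest times. Its average excess time at $(\theta,s)$ is therefore at most
$$\epsilon+\Lambda(\theta+\rho,s)-\Lambda(\theta,s).\tag{A.5}$$
Three uses of (A.2) give
$$\begin{aligned}u\Lambda(\theta+\rho,s)&\le V(\theta+\rho,s+u)-V(\theta+\rho,s)\\&\le u\Lambda(\theta,s+u)+\big[\langle\rho,f^u\rangle+V(\theta,s)-V(\theta+\rho,s)\big].\end{aligned}$$
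We have $\langle\rho,f^u\rangle\le0$, and (A.2) at $\theta+\rho$ gives
$$V(\theta,s)-V(\theta+\rho,s)\le-\langle\rho,g\rangle\le s\epsilon.\tag{A.6}$$
The bracket is thus at most $s\epsilon$. Since $s+u\le2$, (A.3) follows.

The bracket also equals $\langle\rho,f^u-f\rangle+B(\rho)$. The function $B$ is convex, nonnegative and zero at $0$, hence nondecreasing along rays. So
$$B(\rho)\le\sum_i\alpha_iB\Big(\frac{\rho_i}{\alpha_i}\mathbf e_i\Big)\le\sum_i\alpha_iB\Big(-\frac\epsilon{\alpha_i}\mathbf e_i\Big),\tag{A.7}$$
which gives (A.4). ∎

For each $s$, the derivative $\partial V/\partial\theta_i$ exists for almost every $\theta$. Almost surely, then, $f_i$ and all the $f^u_i$ with $u$ rational do not depend on the choice of UE.

**Lemma 13.** *Let $b_i=\sup|f_i^u-f_i|/u$, the supremum being over rational $u\in(0,1/2]$. Then $\mathbb E[b_i^2]\le8d_iT/(\eta\sigma)$.*

*Proof.* Condition on all offsets but $x=\theta_i$, and view $V$ as a function of $(x,s)$. Let $W$ be its convolution with a smooth probability kernel of small radius $r$. Then $W$ is smooth, concave in $x$ and convex in $s$ near the rectangle $R=J_i\times[1,2]$. The map
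$$F(x,s)=(-\partial_xW+rx,\ \partial_sW+rs)$$
has Jacobian matrix
$$\begin{pmatrix}r-\partial_{xx}W&-\partial_{xs}W\\ \partial_{xs}W&r+\partial_{ss}W\end{pmatrix}.$$
Its symmetric part is positive definite, so $F$ is injective on $R$. Its determinant is at least $(\partial_{xs}W)^2$.

We have $0\le\partial_xV\le sd_i$, and $\partial_sV=\Lambda$ is continuous with values in $[0,T]$ on $R$. So as $r\to0$, the image $F(R)$ lies in a rectangle of sides $2d_i+o(1)$ and $T+o(1)$. By the change of variables formula,
$$\iint_R(\partial_{xs}W)^2\le2d_iT+o(1).$$
The Hardy–Littlewood inequality in the variable $s$ yields
$$\int_{J_i}\int_1^{3/2}\sup_{0<u\le1/2}\left|\frac{\partial_xW(x,s+u)-\partial_xW(x,s)}u\right|^2\mathrm ds\,\mathrm dx\le8d_iT+o(1).$$
Wherever $\partial_xV$ exists, $\partial_xW$ converges to it as $r\to0$, because the UE correspondence has a closed graph. Fatou's lemma and the bound $1/(\eta\sigma)$ on the density of $(x,s)$ conclude the proof. ∎

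*Proof (of Theorem 3).* Put
$$\Gamma=S\sqrt{\frac T{\eta\sigma}},\qquad u^*=\epsilon S\sqrt{\frac\eta{\sigma T}},\qquad\text{so that}\qquad\frac{u^*T}\eta=\frac{\epsilon^2S^2}{\sigma u^*}=\epsilon\Gamma.$$
By Lemma 13, $b=\sum_ib_i$ has $\mathbb E[b]\le3\Gamma$.

Let $\phi_i(x)$ be the flow $f_i$ at a UE when $\theta_i$ is replaced with $x$. By (A.2), $\phi_i$ is nonincreasing with values in $[0,2d_i]$, and almost surely
$$B(-r\mathbf e_i)=\int_0^r\big(\phi_i(\theta_i-x)-\phi_i(\theta_i)\big)\,\mathrm dx\quad\text{for all }r>0.\tag{A.8}$$

(i) Since $\Lambda(\theta,\cdot)$ is nondecreasing from $[1,2]$ to $[0,T]$, we have $\mathbb E[\Delta_u]\le uT/\eta$. Likewise, the integrand of (A.8) has expectation at most $2d_ix/\sigma$, so $\mathbb E[B(-r\mathbf e_i)]\le d_ir^2/\sigma$. With $\alpha_i=\sqrt{d_i}/S$, Lemma 12 gives
$$\mathbb E[\psi_\epsilon]\le\frac{uT}\eta+\frac{2\epsilon}u\qquad\text{and}\qquad\mathbb E[\psi_\epsilon]\le\epsilon+\frac{uT}\eta+3\epsilon\Gamma+\frac{\epsilon^2S^2}{\sigma u}.$$
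These hold for rational $u\in(0,1/2]$, hence for all $u\in(0,1/2]$.

The first bound at $u=\min\{1/2,\sqrt{\epsilon\eta/T}\}$ is at most $4\epsilon+3\sqrt{\epsilon T/\eta}$. If $u^*\le1/2$, the second bound at $u^*$ equals $\epsilon+5\epsilon\Gamma$. Otherwise, the first bound at $u=1/2$ is at most $4\epsilon+\epsilon\Gamma$. This proves (1).

(ii) Define
$$a_0=\sup_{0<u\le1/2}\frac{\Delta_u}u,\qquad a_i=\sup_{x>0}\frac{\phi_i(\theta_i-x)-\phi_i(\theta_i)}x,\qquad A=\sum_{i}\sqrt{a_i},$$
the sum being over the pairs $i=(t,e)$. Riesz's inequality gives $\mathbb P(a_0>y)\le T/(\eta y)$ and $\mathbb P(a_i>y)\le2d_i/(\sigma y)$. For any event $E$,
$$\mathbb E[A\mathbf 1_E]\le\sum_i\int_0^\infty\min\Big\{\mathbb P(E),\frac{2d_i}{\sigma y^2}\Big\}\,\mathrm dy=S\sqrt{\frac{8\,\mathbb P(E)}\sigma}.\tag{A.9}$$
Taking $E=\{A>y\}$ shows that $\mathbb P(A>y)\le8S^2/(\sigma y^2)$. With Markov's inequality for $b$, we get with probability at least $1-\zeta$
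$$a_0\le\frac{3T}{\eta\zeta},\qquad b\le\frac{9\Gamma}\zeta,\qquad A^2\le\frac{24S^2}{\sigma\zeta}.$$

By (A.8), $B(-r\mathbf e_i)\le a_ir^2/2$. The infimum over the weights of the last sum in (A.7) is thus at most $\epsilon^2A^2/2$. On the event above, (A.4) gives, for every $\epsilon$ and every $u\in(0,1/2]$,
$$\psi_\epsilon\le\epsilon+\frac1\zeta\Big(\frac{3uT}\eta+9\epsilon\Gamma+\frac{12\epsilon^2S^2}{\sigma u}\Big).$$
If $u^*\le1/2$, this equals $\epsilon+24\epsilon\Gamma/\zeta$ at $u^*$. Otherwise, (A.3) at $u=1/2$ gives $\psi_\epsilon\le4\epsilon+3\epsilon\Gamma/\zeta$. ∎

*Proof (of Proposition 5).* Keep $f$, $\rho$ and $B$ from the proof of Lemma 12, with $s=1$. We have $c_e((1+u)x)\le(1+u)^pc_e(x)$, $\theta\ge0$ and $\rho\le0$. Evaluating the potential at $(1+u)f$ therefore gives
$$V(\theta+\rho,1+u)\le V(\theta,1)+\langle\rho,f\rangle+u(1+u)^p\Lambda(\theta,1).$$
By (A.2), $\Lambda(\theta+\rho,1)\le(1+u)^p\Lambda(\theta,1)+B(\rho)/u$.

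We have $B(\rho)\le\epsilon$ by (A.6), and $B(\rho)\le\epsilon^2A^2/2$ as above. For $0<u\le1/p$ we also have $(1+u)^p\le1+2pu$, so (A.5) yields
$$\psi_\epsilon\le\epsilon+2puT+\frac1u\min\Big\{\epsilon,\frac{\epsilon^2A^2}2\Big\}.$$
Take $u=\min\{1/p,\ \epsilon A/(2\sqrt{pT})\}$, or let $u\to0$ if $A=0$. This gives $\mathcal M\le1+p+2A\sqrt{pT}$. Finally, (A.9) does not use the randomness of $s$, and it gives $\mathbb E[A]\le3S/\sqrt\sigma$. ∎

*Proof (of Corollary 6).* When only $\mathcal S$ is scaled, (A.1) and (A.2) hold with $\Lambda=\sum_{t\in\mathcal S}d_t\lambda_t\in[0,\chi T]$. The total demand is at most $s$, so (A.6) is unchanged. The quantity (A.5) now bounds $\chi$ times the excess time of $\mathcal S$. The proof of Theorem 3(i) thus applies to $\chi\psi^{\mathcal S}_\epsilon$, with $\chi T$ in place of $T$. ∎

### A.2 Lower bounds

Demands are no longer normalized. Fix an integer $K\ge2$ with $1-1/K>2\beta$, and set
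$$q=6\cdot2^K,\qquad\ell=2q-1,\qquad\gamma=\frac\ell q=2-\frac1q\ge2^{1-1/K},\qquad N=20q.$$
The constants in $O(\cdot)$ depend only on $q$. We next choose $\kappa>0$ small enough given $q$, and put $D=\kappa^{-2}$ and $\eta=2q/D$. Last, we choose $\delta$ small enough given $q$ and $\kappa$. None of these depends on $n$.

**The network.** Some edges carry a *label*, which is one of $A_0,\dots,A_n$, $R_0^+$, or $R_j^+,R_j^-$ for $1\le j\le n$. The graph is built in three steps.

*Main trips.* There are trips $Z_0,\dots,Z_n$ and $W_1,\dots,W_n$, on pairwise disjoint sets of vertices. Each has two internally disjoint paths. Each path consists of one unlabeled *connector*, followed by the *copy edges* listed below. Labels that do not exist are omitted.

| Trip | Upper path | Lower path |
|---|---|---|
| $Z_j$ | $q$ edges $R_j^+$, $q$ edges $R_j^-$, $\ell$ edges $R_{j+1}^+$ | $q$ edges $A_j$, $\ell$ edges $R_{j+1}^-$ |
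| $W_j$ | $4$ edges $A_j$ | $1$ edge $A_{j-1}$ |

*Copy trips.* For each label, add a *master edge* with that label, on two new vertices. For each copy edge $e$, whose master is $e'$, add a *copy trip* with a new origin and a new destination. Four connectors join this origin to the tails of $e$ and $e'$, and their heads to this destination. Add also a *captive trip* from the tail to the head of the master of $R_0^+$.

*Hub.* Add a vertex $h$. For every other vertex $b$, add a *hub edge* $(h,b)$ and a *hub trip* from $h$ to $b$.

The graph is acyclic and all its paths have $O(1)$ edges. Every main or copy trip has exactly two paths, and the captive trip has one. Each connector is available to exactly one non-hub trip, and each edge to $O(1)$ trips.

Let $\nu_v$ be the number of copy edges labeled $v$. Let $y_v=q$ for the labels $R^\pm_j$, and $y_v=0$ for the labels $A_j$. Each non-hub edge receives a threshold
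$$U_e=\begin{cases}2N+1&\text{for a connector},\\2N&\text{for a copy edge},\\N\nu_v+y_v+D\,\mathbf 1_{v=R_0^+}&\text{for the master of }v.\end{cases}$$
Main and copy trips have demand $2N$, and the captive trip has demand $D$. The hub trip to $b$ has demand $2+\sum_e(U_e+1)$, summed over the non-hub edges entering $b$.

Let $\bar\pi_b$ be $1+\max_eU_e$ times the number of vertices on a longest path that ends at $b$ and avoids $h$. The hub edge $(h,b)$ has constant latency $\bar\pi_b$. The master $(a,b)$ of $A_0$ has constant latency $\bar\pi_b-\bar\pi_a+\kappa$. Every other edge $e=(a,b)$ is called *steep* and has latency
$$c_e(x)=\bar\pi_b-\bar\pi_a+x-U_e.$$
This defines $\mathcal N_n$. It has size $O(n)$, and its free-flow times and demands lie between $1$ and a constant. As long as the demands are at most tripled, all edge flows are bounded by some $\bar x$ that depends only on $q$ and $\kappa$. This gives the bound on travel times in Theorem 8.

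**Equilibria.** Put $\xi=2\delta4^{-n}$. Call latencies, demands and offsets on this graph *admissible* if:

* the latencies are continuous and nondecreasing, and on $[0,\bar x]$ they are within $2\kappa$ of the nominal ones on steep edges, and within $\kappa/6$ on the others;
* main and copy demands are within $\kappa$ of $2N$, and the captive demand $d_*$ lies in $[D-\kappa,D+2q+\kappa]$;
* each hub demand lies between its nominal value minus $1$ and twice that value;
* all offsets lie in $[-\xi,\xi]$.

Admissible data form a convex set. They include every $\delta$-perturbation scaled by $s\in[1,1+\eta]$, with offsets in $[-\xi,\xi]$.

Given a flow, let $N+z_j$ and $N+w_j$ be the flows of $Z_j$ and $W_j$ on their upper paths, with $z_{-1}=w_0=w_{n+1}=0$. Set
$$L_{R_j^\pm}=qz_j\pm\ell z_{j-1},\qquad L_{A_j}=4w_j-w_{j+1}-qz_j.$$
Each driver of a copy trip crosses exactly one labeled edge, whose label does not depend on the path. So the non-hub flow, summed over the edges labeled $v$, equals $F_v+L_v$, where $F_v$ is an affine function of the demands alone. For admissible data, $F_v=3N\nu_v+d_*\mathbf 1_{v=R_0^+}+O(\kappa)$. Writing $H_v\ge0$ for the hub flow summed over the same edges, we obtain
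$$L_v+H_v=X_v,\qquad\text{where }X_v=\sum_{e\text{ labeled }v}f_e-F_v.\tag{A.10}$$

Finally, let $\pi_b$ be the actual latency of $(h,b)$. The *price* of a non-hub edge $e=(a,b)$ is
$$r_e=\pi_a+c_e(f_e)-\pi_b,$$
where $c_e$ now denotes the actual latency. Offsets aside, two hub-free paths with the same ends differ in travel time by the difference of their total prices.

**Lemma 14.** *For admissible data, every UE satisfies*
$$qz_0=X_{R_0^+},\qquad qz_j=\min\big\{X_{R_j^+}-\ell z_{j-1},\ X_{R_j^-}+\ell z_{j-1}\big\}\quad(j\ge1),\tag{A.11}$$
$$z_0=1-\frac{d_*-D}q+O(\kappa),\qquad z_j=1-\gamma|z_{j-1}|+O(\kappa)\quad(j\ge1),\tag{A.12}$$
*and $|z_j|\le2$ for all $j$. Every hub trip uses its hub edge. Connectors have price $O(\xi)$, and edges labeled $A_j$ or $R_j^\pm$ have price $O(4^{-j}\kappa)$.*

*Proof. Step 1: the hub cancels the noise.* By admissibility, $|r_e-(f_e-U_e)|\le3\kappa$ on steep edges, and the master of $A_0$ has price in $[\kappa/2,3\kappa/2]$. Since paths have $O(1)$ edges, the flow is an $O(\xi)$-BRUE when offsets are ignored.

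We show, in topological order, that the hub trip to $b$ uses $(h,b)$. Let $e=(a,b)$ be a non-hub edge with some hub flow, and take a used hub path through it. Its part up to $a$ takes at least $\pi_a-O(\xi)$, since the hub trip to $a$ uses $(h,a)$. Its part up to $b$ takes at most $\pi_b+O(\xi)$, since it could be replaced with $(h,b)$. Hence $r_e\le O(\xi)$, with a constant that does not grow along the induction. So $e$ is steep and $f_e\le U_e+1$. The non-hub edges entering $b$ thus cannot carry the whole demand of the hub trip to $b$, which proves the claim.

Comparing $(h,b)$ with the path through $(h,a)$ and $e$, we conclude that
$$r_e\ge-O(\xi)\ \text{ for all }e,\qquad r_e\le O(\xi)\ \text{ if }e\text{ carries hub flow}.\tag{A.13}$$
A connector therefore has flow at least $2N+1-4\kappa$. This exceeds the demand of the one non-hub trip that can use it, so it carries hub flow, and its price is $O(\xi)$.

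*Step 2: prices.* Call the UE *interior* if every main and copy trip uses both of its paths. Assume this in Steps 2 and 3. Each copy edge then has the price of its master, up to $O(\xi)$.

Let $a_j$ and $r_j^\pm$ be the prices of the masters of $A_j$ and $R_j^\pm$, with value $0$ for labels that do not exist. Put $p_j=r_j^++r_j^-$. The trips $W_j$ and $Z_j$ impose
$$4a_j=a_{j-1}+O(\xi),\qquad p_j=a_j-\gamma(r_{j+1}^+-r_{j+1}^-)+O(\xi).\tag{A.14}$$
The first relation gives $a_j=4^{-j}a_0+O(\xi)$. As $\delta$ is small compared with $\kappa$, we get $4^ja_j\in[\kappa/3,2\kappa]$, and every term $O(\xi)$ is an arbitrarily small fraction of $a_j$.

By (A.13), $|r_{j+1}^+-r_{j+1}^-|\le p_{j+1}+O(\xi)$. If $j=n$, or if $p_{j+1}\le2a_{j+1}$, then
$$|p_j-a_j|\le\frac\gamma2a_j+O(\xi)\le\Big(1-\frac1{4q}\Big)a_j.$$
By backward induction, $a_j/(4q)\le p_j\le2a_j$ for all $j$. With (A.13), this proves the price bounds.

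*Step 3: flows.* All prices are $O(\kappa)$, so $f_e=U_e+O(\kappa)$ on steep edges. Hence
$$X_{R_0^+}=q+D-d_*+O(\kappa),\qquad X_v=y_v+O(\kappa)\ \text{ for }v\ne A_0,R_0^+.$$
By (A.13), a label of index $j$ whose master has price at least $a_j/(8q)$ carries no hub flow. This applies to every $A_j$, to $R_0^+$, and to at least one of $R_j^+$ and $R_j^-$ for each $j\ge1$. Now (A.10) gives (A.11) and (A.12), as well as $4w_j=w_{j+1}+qz_j+O(\kappa)$ for $j\ge1$.

The map $z\mapsto1-\gamma|z|$ sends $[-1-\frac1{2q},1+\frac1{2q}]$ into $[-1,1]$. For small $\kappa$, forward induction gives $|z_j|\le1+\frac1{2q}$. Backward induction then gives $|w_j|\le q$, and (A.10) gives $H_v\le8q$.

A copy edge has total flow $2N+O(\kappa)$. Its main trip contributes within $q+\kappa$ of $N$, and the hub at most $8q$. So its copy trip contributes within $10q$ of $N=20q$. At an interior UE, every path of a main or copy trip therefore carries at least $9q$.

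*Step 4: one interior UE exists.* Take nominal demands and zero offsets. Let $z_0=1$, and for $j\ge1$ let $z_j=1-\gamma|z_{j-1}|$ and $4w_j=w_{j+1}+qz_j$. Put $a_j=4^{-j}\kappa$. For $j=n,\dots,0$, define $p_j$ by (A.14) without its error term. Give the price $p_j$ to one label $v\in\{R_j^+,R_j^-\}$ with $L_v=q$, and the price $0$ to the other. As in Step 2, $p_j\in[0,2a_j]$.

Route the copy trips so that each copy edge carries exactly $U_e$. The master of $v\ne A_0$ then carries $U_e-(y_v-L_v)\le U_e$, with equality if $v$ has a positive price. Fill every steep edge $(a,b)$ up to $U_e$ with drivers of the hub trip to $b$, routed through $(h,a)$. Send the remaining hub drivers directly. Raise the latency of each steep labeled edge by the price of its label, which is at most $2\kappa$.

These data are admissible. All prices are nonnegative, they vanish on edges with hub flow, and they balance the two paths of each main and copy trip. The flow is thus an interior UE.

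*Step 5: every UE is interior.* Join the data of Step 4 to any admissible data by a segment. Along it, the UE correspondence has a compact graph and nonempty convex values, so its graph is connected. On this graph, the smallest flow on a path of a main or copy trip is a continuous function. By Step 3, it is either $0$ or at least $9q$. By Step 4 it is positive somewhere, so it is positive everywhere. ∎

*Proof (of Theorem 8).* We prove both bounds with $4^{\beta n}$ replaced by a quantity of order $2^{(1-1/K)n}/n$. Since $1-1/K>2\beta$, we may round $n$ down to a multiple of $K$.

Fix the $\delta$-perturbation and the offsets, and let $d$ be the perturbed demand. Add a further offset $\rho$, with $|\rho|\le\delta4^{-n}$, for trip $Z_n$ on the connector of its upper path. The data remain admissible.

All latencies are $2$-Lipschitz, and steep ones have slope at least $1/2$. The UE flows on steep edges are therefore unique and continuous in $(\rho,s)$. By (A.11), so are the $z_j(\rho,s)$. Adding (A.1) for two equilibria gives, with $\Delta$ denoting differences between them,
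$$\sum_e\Delta c_e\,\Delta f_e\le\Delta s\,\Delta\Lambda-\Delta\rho\,\Delta z_n.\tag{A.15}$$
Since $\partial_sV=\Lambda$ and $\partial_\rho V=N+z_n$, we also have the integrated form of (2):
$$\int_{s_1}^{s_2}\big(\Lambda(\rho,s)-\Lambda(0,s)\big)\,\mathrm ds=\int_0^\rho\big(z_n(r,s_2)-z_n(r,s_1)\big)\,\mathrm dr.\tag{A.16}$$
A UE at $(\rho,s)$ is a $|\rho|$-BRUE at $(0,s)$, where its social cost is $s\Lambda(\rho,s)-\rho(N+z_n)$. Hence, at demand level $s$,
$$\psi_{|\rho|}+|\rho|\ge\frac{\Lambda(\rho,s)-\Lambda(0,s)}{\|d\|_1}.\tag{A.17}$$

Compare $(\rho,s)$ with $(0,s)$, and let $x$ be the largest $|\Delta f_e|$ on a steep edge. Then (A.15) gives $x^2\le2|\rho||\Delta z_n|$, and (A.11) gives $|\Delta z_n|\le O(2^n)x$. For small $\delta$, it follows that
$$|z_n(\rho,s)-z_n(0,s)|\le O(4^n)|\rho|\le1/4.\tag{A.18}$$

(i) Call a subinterval of $[1,1+\eta]$ a *$j$-crossing* if $z_j(0,\cdot)$ is at most $-1/2$ at one end and at least $1/2$ at the other. By (A.12) and $\eta D=2q$, the whole interval is a $0$-crossing.

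Let $\varphi(z)=1-2|z|$. By (A.12), $|z_{j+1}-\varphi(z_j)|\le3/q$, so the $K$-th iterate satisfies
$$|z_{j+K}-\varphi^K(z_j)|\le3\cdot2^K/q=1/2.$$
The function $\varphi^K$ alternates between $1$ and $-1$ on the $2^{K-1}+1$ multiples of $2^{1-K}$ in $[-1/2,1/2]$. By continuity, each $j$-crossing contains $2^{K-1}$ $(j+K)$-crossings with disjoint interiors. So there are $2^{(1-1/K)n}$ $n$-crossings with disjoint interiors.

On each of them, choose $\rho=\pm\epsilon$ with the sign of the increment of $z_n(0,\cdot)$. By (A.18), the right-hand side of (A.16) is at least $\epsilon/2$. Integrating (A.17) over the crossings, and using $\psi_\epsilon\ge0$ elsewhere,
$$\mathbb E[\psi_\epsilon]\ge\epsilon\left(\frac{2^{(1-1/K)n}}{2\eta\|d\|_1}-1\right).$$
As $\|d\|_1$ is at most a constant times $n$, this proves (i).

(ii) Set $\rho=0$, and let dots denote derivatives in $s$. We have $|\Delta\Lambda|\le O(\|d\|_1)\max_e|\Delta c_e|$, while the left-hand side of (A.15) is at least $\frac12\max_e|\Delta c_e|^2$. So $\Lambda$, the flows on steep edges and the $z_j$ are Lipschitz in $s$. Let $x(s)$ be the largest $|\dot f_e|$ on a steep edge. By (A.15), $x^2\le2\dot\Lambda$ almost everywhere.

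We next bound the total increase of $\Lambda$. By Lemma 14, the hub trip to $b$ takes $\pi_b+O(\xi)$. Any other trip, from $a$ to $b$, takes $\pi_b-\pi_a+O(4^{-j}\kappa)$, where $j$ is the smallest index of a label on its paths. Each $\pi_b$ varies by at most $\bar x\delta/m$, and $m\ge n$. Since $\delta$ was chosen last,
$$\Lambda(0,1+\eta)-\Lambda(0,1)\le O(D\kappa)+\|d\|_1\,O\Big(\frac{\bar x\delta}n+\xi\Big)=O(D\kappa).$$
Dividing by $\eta=2q/D$ gives $\mathbb E[x^2]=O(D^2\kappa)$. By Markov's inequality, $x=O(D\sqrt\kappa)$ with probability at least $0.99$.

For such $s$, we have $\dot X_{R_0^+}=-D+O(D\sqrt\kappa)$, and $\dot X_{R_j^\pm}=O(D\sqrt\kappa)$ for $j\ge1$. Almost everywhere, the derivative of the minimum in (A.11) is that of one of its two arguments. Thus
$$|\dot z_0|\ge\frac Dq-O(D\sqrt\kappa),\qquad|\dot z_j|\ge\gamma|\dot z_{j-1}|-O(D\sqrt\kappa).$$
For small $\kappa$, summing the geometric series gives $|\dot z_n|\ge\gamma^nD/(2q)=\gamma^n/\eta$.

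It remains to relate $\dot z_n$ to $\mathcal M$. Let
$$Q(s)=\sup_{0<|\rho|\le\delta4^{-n}}\frac{\Lambda(\rho,s)-\Lambda(0,s)}{|\rho|}.$$
By (A.15) and (A.18), the latencies at $(\rho,s)$ and $(0,s)$ differ by $O(2^n)|\rho|$, so $Q$ is bounded. Divide (A.16) by $|\rho|$ and let $\rho\to0$ from either side. This gives
$$|z_n(0,s_2)-z_n(0,s_1)|\le\int_{s_1}^{s_2}Q(s)\,\mathrm ds$$
for all $s_1<s_2$. By Lebesgue's differentiation theorem, $Q\ge|\dot z_n|$ almost everywhere. By (A.17), with probability at least $0.99$,
$$\mathcal M\ge\frac{\gamma^n}{\eta\|d\|_1}-1.$$
Since $\gamma\ge2^{1-1/K}$, this proves (ii). ∎

*Proof (of Corollary 9).* Take $\mathcal N_n$ with $n=\lfloor\log_4\frac\delta{\sigma+\epsilon}\rfloor$, offsets uniform on $[0,\sigma]$, and $s$ uniform on $[1,1+\eta]$. Theorem 8(i), applied for each value of the offsets, gives $\mathbb E[\psi_\epsilon]\ge(\delta/4)^\beta\epsilon(\sigma+\epsilon)^{-\beta}$. ∎

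### A.3 Signals

*Proof (of Corollary 10).* (i) Every UE is an $\epsilon$-BRUE, so $\mathcal J_0(\tau_0)\le\mathcal J_0(\tau)\le\mathcal J_\epsilon(\tau)$ for all $\tau$. Theorem 3(i), applied to each posterior, bounds $\mathcal J_\epsilon(\tau_0)-\mathcal J_0(\tau_0)$.

(ii) The conditions of Definition 7 are convex, so every posterior yields a $\delta$-perturbation of $\mathcal N_n$. Apply Theorem 8(i) to each and average. ∎

*Proof (of Corollary 11).* Call a type $t$ *active* when its group receives its message, and let $\pi_t>0$ be the probability of this event. Let $d_t$ be $\pi_t$ times the demand of the group, and let $f_{te}$ be $\pi_t$ times the flow of the group on $e$ when $t$ is active. The total demand is unchanged. The function
$$\Phi(f)=\mathbb E\left[\sum_e\int_0^{\sum_{t\text{ active}}f_{te}/\pi_t}c_e(x,\omega)\,\mathrm dx\right]$$
is convex, nondecreasing and continuously differentiable. Its derivative in $f_{te}$ is the expected latency of $e$ given that $t$ is active. The expected social cost is $\sum_{t,e}f_{te}(\partial\Phi/\partial f_{te}+\theta_{te})$. These are the only properties used in the proof of Theorem 3. ∎
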